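\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf\Large Optimal dividends for a spectrally positive L\'evy process with unknown law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\large\bf Abstract}
\medskip
A company pays dividends at a rate of at most $\alpha$ until ruin and discounts them at rate $q$. Its cash flow is a spectrally positive L\'evy process whose drift, Gaussian coefficient and L\'evy measure are unknown and must be learned from the cash flow itself. We allow any prior under which the Laplace exponent satisfies $\Psi(q/\alpha)\le0$ almost surely. We prove that the value function is concave in the surplus and that a threshold strategy, with a level depending on the current posterior, is optimal. The condition is sharp for compound Poisson dual models: every such model that violates it can be paired with one that satisfies it so that, under a suitable two-point prior, no threshold rule is optimal for all initial surpluses. The proof uses a change of measure under which a poorer company can simulate a richer one without knowing the model.

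\medskip
\noindent{\bf Keywords}: Dual model, Threshold strategy, Bayesian control, Partial information, Spectrally positive L\'evy process, Size-biasing.

\section{INTRODUCTION}

In the dual risk model a company pays its expenses continuously and receives gains at random times. The usual example is a firm that lives on its discoveries. The dividend problem asks how much cash such a firm should keep.

When the law of the gains is known, the answer is simple. Avanzi, Gerber and Shiu (2007) computed the best dividend barrier for compound Poisson gains. Bayraktar, Kyprianou and Yamazaki (2013) proved that a barrier strategy is optimal for spectrally positive L\'evy processes. Yin, Wen and Zhao (2014) bounded the dividend rate by a constant $\alpha$ and proved that it is optimal to pay nothing below a level $b^*$ and to pay at rate $\alpha$ above it. Their level is positive exactly when $\Psi(q/\alpha)<0$, where $\Psi$ is the Laplace exponent and $q$ the discount rate. They stressed that the shape of the L\'evy measure plays no role, whereas the spectrally negative result of Kyprianou, Loeffen and P\'erez (2012) assumes a completely monotone density.

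A firm that lives on discoveries does not know the law of its gains. It learns that law while it operates, and only for as long as its cash lasts. Earlier work on dividends with Bayesian learning concerns Brownian cash flows. Leobacher, Sz\"olgyenyi and Thonhauser (2014) considered a bounded rate and a drift with two possible values. They characterized the value function as a viscosity solution and found threshold strategies numerically. Sz\"olgyenyi (2015) treated a hidden Markov drift, for which Gao, Lv and He (2026) give a reinforcement learning method. For unrestricted dividends and two possible drifts, De Angelis (2020) and D\'ecamps and Villeneuve (2022) obtained optimal barriers that depend on the belief. We know of no corresponding structural result for an unknown jump law or for a general prior.

In this paper we show that the threshold form survives when the whole L\'evy triplet is unknown. The prior may be infinite-dimensional, and the models need not be mutually absolutely continuous. The only assumption is that almost every model satisfies $\Psi(q/\alpha)\le0$, which is the condition of Yin, Wen and Zhao (2014) with equality allowed. For a known model this condition only decides whether the threshold is positive. Under learning it decides more: no compound Poisson model that violates it can be added to the class without losing the optimality of thresholds.

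The difficulty is that cash buys time to learn, and the value of information need not be concave; see Radner and Stiglitz (1984). We overcome it by weighting each path by an increasing function of the current surplus. Under the weighted law a poorer company sees at least as much data as a richer one, so it can store the excess and replay it later. The change of measure is of a familiar kind. It is related to L\'evy processes conditioned to stay positive (Chaumont (1996)) and to the spine construction of Lyons, Pemantle and Peres (1995). The time-change equation that results resembles the one used by Caballero, P\'erez Garmendia and Uribe Bravo (2013) for branching processes with immigration. What we add is its use to compare two controlled companies through a strategy that does not depend on the model.

Section 2 sets up the problem. Section 3 proves the comparison between two initial surpluses. Section 4 contains the main results: the optimality of a threshold strategy, its consequences, and the sharpness of the condition.

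\section{The model and the optimization problem}

A {\it model} is the triplet $\vartheta=(c,\sigma,\Pi)$ of a spectrally positive L\'evy process $X$ with non-monotone paths and $X_0=0$. The models form a standard Borel space. We write $P_\vartheta$ for the law of $X$ and
$$\Psi(s)=\log E_\vartheta e^{-sX_1}=cs+\tfrac12\sigma^2s^2+\int_0^\infty(e^{-sy}-1+sy\one_{\{y<1\}})\Pi(dy).$$
Fix $q>0$ and $\alpha>0$. Let $\Phi$ and $\Phi_1$ be the positive roots of $\Psi(s)=q$ and $\Psi(s)+\alpha s=q$. Put
\begin{equation}
\beta=\frac q\alpha,\qquad h(x)=\frac{1-e^{-\beta x}}{\beta},\qquad
\G=\{\vartheta:\Psi(\beta)\le0\}=\{\vartheta:\Phi_1\alpha/q\ge1\}.
\end{equation}
Thus $h(x)$ is the present value of an amount $x$ paid out at rate $\alpha$.

A {\it prior} is a probability measure $\pi$ on the models. Under $P_\pi$, a model $\Theta$ is drawn from $\pi$ and then $X$ is drawn from $P_\Theta$. The company observes only $X$. Let $(\F_t)$ be the usual augmentation of the filtration of $X$. The posterior $\pi_t$ is the conditional law of $\Theta$ given $\F_t$. We take an optional version, so that $\pi_T$ is the conditional law given $\F_T$ at every stopping time $T$.

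A {\it strategy} is a progressively measurable process $l$ with values in $[0,\alpha]$. Up to null sets it is a non-anticipating functional of $X$, and we treat it as one. For an initial surplus $x\ge0$ put
$$L_t=\int_0^tl_s\,ds,\qquad U_t=x+X_t-L_t,\qquad \tau=\inf\{t:\inf_{s\le t}U_s\le0\}.$$
The running infimum of $U$ is continuous and $X$ is quasi-left-continuous. Hence, when the running infimum first reaches a given level, $U$ is almost surely at that level. In particular $\tau$ is the usual time of ruin. Define
$$J_\vartheta(x;l)=E_\vartheta\int_0^\tau e^{-qt}l_t\,dt,\qquad J_\pi(x;l)=\int J_\vartheta(x;l)\,\pi(d\vartheta).$$
The problem is to find a strategy that attains
\begin{equation}
V(x,\pi)=\sup_lJ_\pi(x;l).
\end{equation}
Randomization independent of $(\Theta,X)$ does not increase $V$, as one sees by conditioning on it. Clearly $V$ is nondecreasing in $x$ and $V(0,\pi)=0$. The formula for downward passage times (Bertoin (1996), Chapter VII, Theorem 1) gives
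\begin{equation}\label{bounds}
J_\vartheta(x;\alpha)=\frac{1-e^{-\Phi_1x}}\beta,\qquad
J_\vartheta(x;l)\le\frac{1-E_\vartheta e^{-q\tau}}\beta\le\frac{1-e^{-\Phi x}}\beta .
\end{equation}
In particular $h(x)\le V(x,\pi)\le1/\beta$ whenever $\pi(\G)=1$.

Call a strategy {\it simple} if it vanishes after a fixed time and, on each interval of some dyadic grid, equals a Borel function of the values of $X$ at the grid points up to the start of that interval.

\begin{lemma}\label{dp}
{\rm(i)} There is a countable family of simple strategies over which the supremum $V(x,\pi)$ may be taken for all $x$ and $\pi$. In particular $V$ is jointly measurable.

{\rm(ii)} For a strategy $l$ and a stopping time $T\le\tau$, put
$$N_T=\int_0^Te^{-qt}l_t\,dt+e^{-qT}V(U_T,\pi_T),$$
where the last term is zero if $T=\infty$. Then $J_\pi(x;l)\le E_\pi N_T$. For each $\varepsilon>0$, some strategy that agrees with $l$ up to $T$ has value at least $E_\pi N_T-\varepsilon$. Hence $E_\pi N_T\le V(x,\pi)$.
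\end{lemma}

\begin{proof}
(i) Use the simple strategies built from countable dense sets of compactly supported continuous functions $\mathbb R^k\to[0,\alpha]$. Given $l$ and $\pi$, truncate the horizon, replace $l$ on each dyadic interval by its average over the preceding one, and approximate these averages in probability by such functions on a finer grid. This gives members $l^n$ of the family with $L^n\to L$ locally uniformly, almost surely. For $t<\tau$ the surplus is bounded away from zero on $[0,t]$. So $\liminf\tau^n\ge\tau$, and Fatou's lemma gives $\liminf J_\pi(x;l^n)\ge J_\pi(x;l)$.

(ii) By the strong Markov property given $\Theta$, the conditional law of $X_{T+\cdot}-X_T$ given $\F_T$ is $P_{\pi_T}$. Once the path up to $T$ is fixed, the continuation of $l$ is a strategy for this process. This proves the first assertion. For the second, continue after $T$ with the first member of the countable family that is $\varepsilon$-optimal for $(U_T,\pi_T)$.
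\end{proof}

\begin{lemma}\label{exist}
Let $(b_t)$ be a nonnegative progressively measurable process. For each $x$ there is a strategy, unique up to null sets, such that for almost every $t$
\begin{equation}\label{thr}
l_t=0\ \text{ if }U_t<b_t,\qquad l_t=\alpha\ \text{ if }U_t>b_t.
\end{equation}
\end{lemma}

\begin{proof}
The equations $L^n_t=\alpha\int_0^t\min\{1,n(x+X_s-L^n_s-b_s)^+\}ds$ have unique adapted solutions, which increase with $n$. Their limit $L$ is nondecreasing and $\alpha$-Lipschitz, and the derivatives converge weakly on bounded intervals. They converge pointwise to $0$ on $\{U<b\}$ and to $\alpha$ on $\{U>b\}$, which gives \eqref{thr}. If $L$ and $\tilde L$ are two solutions, then $l\le\tilde l$ almost everywhere on $\{L>\tilde L\}$. Hence $L\le\tilde L$, and equality follows by symmetry.
\end{proof}

We call this the {\it threshold strategy with level $(b_t)$}.

\section{Comparison of two initial surpluses}

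The following theorem is the main step. The strategies that it provides are the same for all models.

\begin{theorem}\label{comp}
Let $0<x\le\bar x$ and let $\bar l$ be a simple strategy. There are randomized strategies $l^\delta$, indexed by small dyadic mesh sizes $\delta$, such that
\begin{equation}\label{univ}
\liminf_{\delta\to0}\frac{J_\vartheta(x;l^\delta)}{h(x)}\ge\frac{J_\vartheta(\bar x;\bar l)}{\bar x}
\qquad\text{for every }\vartheta\in\G.
\end{equation}
Consequently, if $\pi(\G)=1$, then
\begin{equation}\label{key}
\frac{V(x,\pi)}{h(x)}\ge\frac{V(\bar x,\pi)}{\bar x},\qquad 0<x\le\bar x.
\end{equation}
\end{theorem}

We need two lemmas. For $u>0$ put
$$\kappa(u)=\frac{h'(u)}{h(u)}=\frac1{h(u)}-\beta,\qquad f(u)=\frac u{h(u)},\qquad
\psi(u)=\frac{f'(u)}{f(u)}=\frac1u-\kappa(u),$$
and set $f(0)=1$ and $\psi(0)=\beta/2$ by continuity. The function $\kappa$ is decreasing and $0<\kappa(u)<1/u$. Since $h(u)\le u$, we have $0<\psi\le\beta$. Thus $f$ is increasing and $f\ge1$.

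\begin{lemma}\label{elem}
Let $m(u,d)=h'(u)+\psi(d)h(u)$ for $u,d\ge0$. Then $m>0$, and
$$f(d)\,m(\bar u,d)\ge m(u,d)\qquad\text{whenever }0\le\bar u\le u+d.$$
\end{lemma}

\begin{proof}
Since $m(u,d)=1-(\beta-\psi(d))h(u)$ is nonincreasing in $u$, we may take $\bar u=u+d$. The difference $f(d)m(u+d,d)-m(u,d)$ is an affine function of $e^{-\beta u}$. It is zero at $u=0$, because $m(d,d)=1/f(d)$. Its limit as $u\to\infty$ is $(f(d)-1)\psi(d)/\beta\ge0$.
\end{proof}

We next describe the randomization. Attach to each jump of $X$ an independent mark, uniform on $[0,1]$, which is revealed when the jump occurs. To be specific, take an independent array of uniform variables, and give entry $(i,j)$ to the $j$th jump with size in $[2^i,2^{i+1})$. Strategies may now use the marks revealed so far.

Given $x>0$ and such a strategy, put
$$A_t=\int_0^t\kappa(U_s)\,ds,\qquad K_t=\exp\Big(-qt-\int_0^t\kappa(U_s)l_s\,ds\Big),\qquad t<\tau.$$
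Call a jump of size $y$ at time $t$ {\it special} if its mark exceeds $1/(1+\kappa(U_{t-})h(y))$, and {\it ordinary} otherwise. Define processes $S$ and $\xi$ by
\begin{equation}\label{split}
S(A_t)=\sigma^2A_t+(\text{sum of the special jumps in }[0,t]),\qquad \xi_t=X_t-S(A_t).
\end{equation}
The sum is finite because $\int_0^1yh(y)\Pi(dy)<\infty$. The coefficient $\sigma$ can be read off any initial piece of the path, by the law of the iterated logarithm (Sato (1999), Proposition 47.11). So the company can compute $\xi$ and $S$ without knowing the model.

For $\vartheta\in\G$ put $\nu=-\Psi(\beta)/\beta\ge0$. Let $\mathbf Q_\vartheta$ be the law of an independent pair consisting of a process with law $P_\vartheta$ and a subordinator with drift $\sigma^2$ and L\'evy measure $h(y)\Pi(dy)$.

\begin{lemma}\label{bias}
Fix $\vartheta\in\G$, $x>0$, a strategy $l$ and a time $T<\infty$. The process
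$$M_t=\one_{\{t<\tau\}}\frac{h(U_t)}{h(x)}\exp\Big(\int_0^t\kappa(U_s)(l_s-\nu)\,ds\Big)$$
is a $P_\vartheta$-martingale. Under $dQ=M_T\,dP_\vartheta$ we have $\tau>T$, and $\xi|_{[0,T]}$ and $S|_{[0,A_T]}$ extend, on an enlarged space, to a pair with law $\mathbf Q_\vartheta$. Moreover,
\begin{align}
E_\vartheta\int_0^{T\wedge\tau}e^{-qt}l_t\,dt&=h(x)E_Q\int_0^Te^{\nu A_t}\frac{K_tl_t}{h(U_t)}\,dt,\label{pay}\\
E_\vartheta[e^{-qT}h(U_T);\tau>T]&=h(x)E_Q[e^{\nu A_T}K_T].\label{term}
\end{align}
\end{lemma}

\begin{proof}
Let $\sigma B$ be the Brownian part of $X$. Let $Y$ be the sum of $\sigma B$ and the compensated sum of the values of $h$ at the jumps of $X$. It is a L\'evy martingale with bounded positive jumps. We have $h(u+y)-h(u)=h'(u)h(y)$, and the generator of $X$ maps $h$ to $\nu h'$. By It\^o's formula,
$$dh(U_t)=h'(U_{t-})\big(dY_t+(\nu-l_t)dt\big),\qquad dM_t=M_{t-}\kappa(U_{t-})\,dY_t,\qquad t<\tau.$$
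For $n>1/x$, let $\rho_n$ be the time at which the running infimum of $U$ reaches $1/n$, and put $T_n=\rho_n\wedge T$. Since $\kappa(U_{t-})$ is bounded up to $T_n$, the formula $dQ_n=M_{T_n}dP_\vartheta$ defines a probability measure.

By Girsanov's theorem, under $Q_n$ and up to $T_n$, the process $B-\sigma A$ is a Brownian motion and the marked jumps have compensator $(1+\kappa(U_{t-})h(y))\,dt\,\Pi(dy)\,du$. So the ordinary jumps have compensator $dt\,\Pi(dy)$ and the special jumps have compensator $dA_t\,h(y)\Pi(dy)$. In particular $\xi$ has triplet $\vartheta$.

After $T_n$, let $A$ grow at unit speed and continue $\xi$ and $S$ with the increments of an independent pair with law $\mathbf Q_\vartheta$. Let $\chi_1,\chi_2$ be the logarithms of the characteristic functions of its two components at time one. Take deterministic left-continuous step functions $a_1,a_2$ with bounded support. Since $\xi$ and $S(A)$ have no common jumps, It\^o's formula shows that
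$$\exp\Big(i\int_0^ta_1\,d\xi+i\int_0^{A_t}a_2\,dS-\int_0^t\chi_1(a_1(s))ds-\int_0^{A_t}\chi_2(a_2(s))ds\Big)$$
is a local martingale. It is bounded, so its limit at infinity has mean one. Hence $(\xi,S)$ has law $\mathbf Q_\vartheta$ under $Q_n$.

We claim that $Q_n(\rho_n\le T)\to0$. For $a>1$,
$$Q_n(\rho_n\le T,\ A_{T_n}\le a)\le e^{\alpha a}h(1/n)/h(x)\to0.$$
If $A_{T_n}>a$, there is a time $t<T_n$ with $A_t\ge a-1$ and $\kappa(U_t)\ge1/T$, and hence $U_t\le T$. By \eqref{split} this implies
$$S(a-1)\le(1+\alpha)T-\inf_{t\le T}\xi_t .$$
The probability of this event does not depend on $n$. It tends to zero as $a\to\infty$, because the subordinator is not zero. The claim follows.

Therefore $E_\vartheta M_T=\lim Q_n(\rho_n>T)=1$. By Fatou's lemma $M$ is a supermartingale, so it is a martingale. The argument given for $Q_n$ now applies to $Q$ on $[0,T]$. Finally, $E_\vartheta[F;\tau>t]=E_Q[F/M_t]$ for every $F\ge0$ that is known at time $t\le T$. This gives \eqref{pay} and \eqref{term}.
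\end{proof}

Note that $\mathbf Q_\vartheta$ depends neither on the initial surplus nor on the strategy. We can therefore run two companies on the same pair $(\xi,S)$.

\begin{proof}[Proof of Theorem \ref{comp}]
Let $T$ be an integer after which $\bar l$ vanishes.

{\it Step 1. The richer company.} Given paths $(\xi,S)$ with $S$ nondecreasing, consider the system
\begin{equation}\label{sys}
\bar X_t=\xi_t+S(\bar A_t),\qquad \bar U_t=\bar x+\bar X_t-\bar L_t,\qquad \bar A_t=\int_0^t\kappa(\bar U_s)\,ds,
\end{equation}
where $\bar L$ is obtained by applying $\bar l$ to $\bar X$. We require $\bar U$ to be bounded away from zero on the time interval considered.

There is at most one solution. Indeed, if two solutions agree up to a grid point of $\bar l$, they pay the same dividends on the next interval. There the solution with the larger $\bar A$ has at least as large a surplus, so its $\bar A$ grows no faster. Hence they agree on that interval too. By uniqueness and the Lusin--Souslin theorem, the solution is a Borel function of $(\xi,S)$ on the Borel set where it exists. Up to time $t$ it involves only $\xi|_{[0,t]}$ and $S|_{[0,\bar A_t]}$.

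Apply Lemma \ref{bias} to $\bar x$ and $\bar l$. It shows that, for each $\vartheta\in\G$, a solution on $[0,T]$ exists $\mathbf Q_\vartheta$-almost surely. Put
$$\bar\Gamma_t=\log f(\bar x-x)+\int_0^t\kappa(\bar U_s)\bar l_s\,ds,\qquad
\bar K_t=e^{-qt-\bar\Gamma_t},\qquad \bar D_t=\frac{\bar K_t\bar l_t}{h(\bar U_t)}.$$
Since $h(\bar x)f(\bar x-x)\le h(\bar x)f(\bar x)=\bar x$, formula \eqref{pay} gives
\begin{equation}\label{rich}
E_{\mathbf Q_\vartheta}\int_0^Te^{\nu\bar A_t}\bar D_t\,dt
=\frac{J_\vartheta(\bar x;\bar l)}{h(\bar x)f(\bar x-x)}\ge\frac{J_\vartheta(\bar x;\bar l)}{\bar x}.
\end{equation}

{\it Step 2. The strategy of the poorer company.} Let $\delta$ be the mesh of a dyadic refinement of the grid of $\bar l$, and put $t_k=k\delta$. The company that starts from $x$ keeps track of
$$\Delta_t=\bar x-x+L_t-\bar L_t,\qquad \Gamma_t=\log f(\Delta_t)+\int_0^t\kappa(U_s)l_s\,ds.$$
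Suppose that it is alive at time $t_k<T$. It computes $\xi|_{[0,t_k]}$ and $S|_{[0,A_{t_k}]}$ from \eqref{split}, and looks for a solution of \eqref{sys} on $[0,t_k]$ with $\bar A_{t_k}\le A_{t_k}$. If there is none, it pays nothing more before $T$. Otherwise it knows $\bar\Gamma_{t_k}$ and the constant value of $\bar l$ on the next interval. It then goes through the following phases in order, until $t_{k+1}$ or ruin:
\begin{enumerate}
\item[(a)] pay at rate $\alpha$ as long as $\Gamma_t<\bar\Gamma_{t_k}$;
\item[(b)] then pay nothing as long as $\Delta_t>0$;
\item[(c)] then pay at rate $\bar l_t$.
\end{enumerate}
Some phases may be empty. Each of them preserves $\Delta\ge0$. After $T$ the company pays at rate $\alpha$. This defines $l=l^\delta$ without reference to $\vartheta$.

Now fix $\vartheta\in\G$ and work under the measure $Q$ that Lemma \ref{bias} associates with $x$ and $l^\delta$. The extended pair $(\xi,S)$ has law $\mathbf Q_\vartheta$, so \eqref{sys} has a solution on $[0,T]$. For this solution,
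\begin{equation}\label{gap}
\bar U_t-U_t=\Delta_t+S(\bar A_t)-S(A_t).
\end{equation}
As long as $\Delta\ge0$, the inequality $\bar A_t>A_t$ implies $\kappa(\bar U_t)\le\kappa(U_t)$, so $(\bar A-A)^+$ cannot increase. By induction on $k$, the search at time $t_k$ always succeeds and finds this solution. Thus, on $[0,T]$,
\begin{equation}\label{order}
\Delta\ge0,\qquad \bar A\le A,\qquad \bar U\le U+\Delta .
\end{equation}

We also have $\Gamma\le\bar\Gamma$. The two agree at time zero, and $\bar\Gamma$ is nondecreasing. In phase (a), $\Gamma_t\le\bar\Gamma_{t_k}$. In phase (b), $\Gamma$ does not increase. In phase (c), $\Delta=0$, so $\bar U\le U$ and $\Gamma$ grows no faster than $\bar\Gamma$.

Since $\psi\le\beta$, the process $\Gamma$ decreases at rate at most $q$. Hence $\Gamma_t\ge\bar\Gamma_{t_k}-q\delta$ in phases (b) and (c). Put
$$Z=e^{-\Gamma}-e^{-\bar\Gamma},\qquad
\varepsilon=q\delta+\max_{t_k<T}(\bar\Gamma_{t_{k+1}}-\bar\Gamma_{t_k}).$$
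As $\Gamma\ge0$, we have $Z\le\bar\Gamma-\Gamma$. Therefore
\begin{equation}\label{Z}
Z_0=0,\qquad Z\ge0,\qquad l=\alpha\ \text{ on }\{Z>\varepsilon\}.
\end{equation}

{\it Step 3. Two differential inequalities.} Put $D=Kl/h(U)$. In this step $f$ and $\psi$ are evaluated at $\Delta_t$, and dots denote time derivatives, which exist almost everywhere. We have
$$K=e^{-qt}fe^{-\Gamma},\qquad \dot\Gamma=\kappa(U)l+\psi\,(l-\bar l),\qquad \dot{\bar\Gamma}=\kappa(\bar U)\bar l .$$
Using $\kappa(u)+\psi=m(u,\Delta)/h(u)$, we obtain
\begin{equation}\label{I}
e^{qt}(D-\bar D)+\frac{\dot Z}{m(\bar U,\Delta)}
=\frac{e^{-\Gamma}l}{h(U)}\Big(f-\frac{m(U,\Delta)}{m(\bar U,\Delta)}\Big)+\frac{\psi\,\bar l\,Z}{m(\bar U,\Delta)}\ge0 .
\end{equation}
The sign follows from Lemma \ref{elem}, \eqref{order} and \eqref{Z}.

For the second inequality put $r=e^{-qt}f$. Then $rZ=K-f\bar K$, and $r$ is nonincreasing because $\alpha\psi\le q$. Since $q=\alpha\beta$ and $\kappa=1/h-\beta$,
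$$\dot K=-D-\beta(\alpha-l)K,\qquad \dot{\bar K}=-\bar D-\beta(\alpha-\bar l)\bar K.$$
When $l=\alpha$, this gives
$$D+\frac d{dt}(rZ)=f\bar D+(\beta-\psi)(\alpha-\bar l)f\bar K\ge\bar D .$$
Let $w=e^{\nu\bar A}$, which is nondecreasing because $\nu\ge0$. By \eqref{Z} and the monotonicity of $r$ and $w$,
\begin{equation}\label{II}
w(D-\bar D)\ge-\frac d{dt}\big(wr(Z-\varepsilon)\big)\qquad\text{on }\{Z>\varepsilon\}.
\end{equation}

{\it Step 4. Conclusion.} Integrate \eqref{II} over $\{Z>\varepsilon\}$ and use \eqref{I} on $\{Z\le\varepsilon\}$. Since $r_TZ_T\le K_T$, we get
\begin{equation}\label{sum}
\int_0^TwD\,dt+w_TK_T\ge\int_0^Tw\bar D\,dt-\int_0^TF_t\,d(Z_t\wedge\varepsilon),
\qquad F_t=\frac{e^{-qt}w_t}{m(\bar U_t,\Delta_t)}.
\end{equation}
The total variation of $Z$ on $[0,T]$ is at most $2+qT$. The path $\bar U$ is c\`adl\`ag, and $\Delta$ is $\alpha$-Lipschitz with values in $[0,\bar x+\alpha T]$. So, for each $\eta>0$, $F$ is uniformly within $\eta$ of a step function with at most $n$ steps, bounded by $C$. Here $n$ and $C$ depend on $\eta$ and $(\bar A,\bar U)$ but not on $\delta$. The last integral in \eqref{sum} is therefore at most
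$$e_{\delta,\eta}=(2+qT)\eta+Cn\varepsilon .$$
This bound is a function of $(\xi,S)$ alone, and $\varepsilon\to0$ as $\delta\to0$ because $\bar\Gamma$ is continuous.

By \eqref{bounds}, paying at rate $\alpha$ after $T$ is worth at least $h(U_T)$ at time $T$. Combining this with \eqref{pay}, \eqref{term}, $A\ge\bar A$ and \eqref{sum} gives
$$\frac{J_\vartheta(x;l^\delta)}{h(x)}\ge E_Q\Big[\int_0^TwD\,dt+w_TK_T\Big]
\ge E_{\mathbf Q_\vartheta}\Big(\int_0^Tw\bar D\,dt-e_{\delta,\eta}\Big)^+ .$$
Let $\delta\to0$ and then $\eta\to0$. Fatou's lemma and \eqref{rich} prove \eqref{univ}. Integrating over $\pi$, using Fatou's lemma again and taking the supremum over simple $\bar l$ proves \eqref{key}.
\end{proof}

\section{Optimal dividend strategy}

By \eqref{bounds}, $V(\cdot,\pi)$ is continuous at zero. When it is concave, define
\begin{equation}\label{b}
b(\pi)=\text{the smallest maximizer of }x\mapsto V(x,\pi)-x\text{ on }[0,\infty).
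\end{equation}
This is a measurable function of $\pi$, and $0\le b(\pi)\le\alpha/q$. The following lemma needs no smoothness in $x$ or in $\pi$.

\begin{lemma}[Verification lemma]\label{ver}
Suppose that $V(\cdot,\pi)$ is concave for every prior with $\pi(\G)=1$. Then, for every such prior and every $x\ge0$, the threshold strategy with level $b(\pi_t)$ is optimal.
\end{lemma}

\begin{proof}
Let $l$ be this strategy, and assume $x>0$. Fix $\eta\in(0,x)$ and let $\rho$ be the time at which the running infimum of $U$ reaches $\eta$. For $t\le\rho$, let $p_t$ be the supergradient of $V(\cdot,\pi_t)$ at $U_t$ that is nearest to $1$. Then $0\le p_t\le1/(\beta\eta)$. Put
$$G(p,a)=(\alpha-a)(1-p)^++a(p-1)^+=\max_{0\le\tilde a\le\alpha}(1-p)(\tilde a-a).$$
We have $p_t\ge1$ below the threshold, $p_t\le1$ above it, and $p_t=1$ on it. Hence $G(p_t,l_t)=0$ for almost every $t\le\rho$.

Let $\varphi(t)=E_\pi N_{t\wedge\rho}$, with $N$ as in Lemma \ref{dp}. Take $0<\delta<\eta/(2\alpha)$ and $t\ge\delta$. Write $T_1=(t-\delta)\wedge\rho$ and $T_2=t\wedge\rho$. Choose a strategy $\tilde l$ that agrees with $l$ up to $T_1$ and has value at least $\varphi(t-\delta)-\delta^2$. Up to $T_2$ its surplus differs from $U$ by at most $\alpha\delta$, so it is not ruined. Lemma \ref{dp} gives $\varphi(t-\delta)-\delta^2\le E_\pi\tilde N_{T_2}$. By concavity,
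$$\tilde N_{T_2}-N_{T_2}\le e^{-qT_2}(1-p_{T_2})\int_{T_1}^{T_2}(\tilde l_s-l_s)\,ds+\alpha q\delta^2 .$$
Thus, with a constant $C$ depending only on $\alpha$, $q$ and $\eta$,
$$\varphi(t-\delta)-\varphi(t)\le E_\pi\Big[\one_{\{\rho>t\}}\int_{t-\delta}^tG(p_t,l_s)\,ds\Big]
+C\delta P_\pi(t-\delta<\rho\le t)+C\delta^2 .$$
The right side is at most $C'\delta$, so $\varphi(t)+C't$ is nondecreasing. By Lebesgue's differentiation theorem, Fubini's theorem and bounded convergence, the right side is $o(\delta)$ for almost every $t$. So $\varphi'\ge0$ almost everywhere. These two facts imply $\varphi(t)\ge\varphi(0)=V(x,\pi)$.

By \eqref{bounds} and the tower property for posteriors,
$$V(x,\pi)\le\varphi(t)\le J_\pi(x;l)+\frac{e^{-qt}}\beta+\int\frac{1-e^{-\Phi\eta}}\beta\,d\pi .$$
Letting $t\to\infty$ and $\eta\to0$ completes the proof.
\end{proof}

\begin{theorem}\label{main}
Let $\pi$ be any prior on spectrally positive L\'evy processes with non-monotone paths such that $\Psi(q/\alpha)\le0$ almost surely. Then $V(\cdot,\pi)$ is concave on $[0,\infty)$. For every initial surplus, the threshold strategy with level $b(\pi_t)$ is optimal, where $\pi_t$ is the posterior and $b$ is given by \eqref{b}.
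\end{theorem}

\begin{corollary}\label{cp}
Consider the compound Poisson dual model with expense rate $c_0$, unknown gain intensity $\lambda$ and unknown gain distribution $F$. A threshold strategy is optimal under every joint prior on $(\lambda,F)$ for which $\lambda\int h\,dF\ge c_0$ almost surely. If only $\lambda$ is unknown, the level depends only on the time elapsed and the number of gains so far.
\end{corollary}

\begin{corollary}\label{cons}
Under the assumptions of Theorem \ref{main}, $b(\pi_t)$ converges almost surely, as $t\to\infty$, to the optimal threshold $b^*$ of the true model.
\end{corollary}

\begin{corollary}\label{sing}
Let $V_\infty(x,\pi)$ be the value when the rate is unrestricted and lump sums up to the current surplus are allowed. Put $\mu=E_\vartheta X_1$. If $\mu>0$ almost surely and $\int\mu\,d\pi<\infty$, then $V_\infty(\cdot,\pi)$ is concave on $(0,\infty)$.
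\end{corollary}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{ver} it suffices to prove concavity. For $0\le a\le y$, $0\le s\le1$ and $\pi(\G)=1$, put
$$d(a,y,s;\pi)=sV(a,\pi)+(1-s)V(y,\pi)-V(sa+(1-s)y,\pi).$$
Let $H$ be the supremum of $d(0,y,s;\pi)$ over all such $y$, $s$ and $\pi$. Then $0\le H\le1/\beta$. We first show that
\begin{equation}\label{defect}
d(a,y,s;\pi)\le H\big(1-\beta V(a,\pi)\big).
\end{equation}
Take $\varepsilon$-optimal strategies $l^a$ and $l^y$ for the surpluses $a$ and $y$. From $sa+(1-s)y$ use $sl^a+(1-s)l^y$, so that the surplus is $sU^a+(1-s)U^y$. Let $T$ be the minimum of the ruin time $\tau^a$ and the first time at which $U^a=U^y$. The difference $U^y-U^a$ is continuous, so none of the three companies is ruined before $T$. Also $\pi_T(\G)=1$ almost surely. Lemma \ref{dp} gives
$$d(a,y,s;\pi)\le\varepsilon+E_\pi\big[e^{-qT}d(U^a_T,U^y_T,s;\pi_T)\big]\le\varepsilon+HE_\pi e^{-q\tau^a}.$$
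By \eqref{bounds}, $E_\pi e^{-q\tau^a}\le1-\beta(V(a,\pi)-\varepsilon)$. Letting $\varepsilon\to0$ proves \eqref{defect}.

It remains to show that $H=0$. Suppose that $H>0$, and choose $a>0$ with $f(a)-1\le\beta H/2$. Fix a prior on $\G$ and omit it from the notation. Let $0<z<y$. If $z\le a$, then \eqref{key} gives
$$\frac zyV(y)-V(z)\le(f(z)-1)V(z)\le\frac H2 .$$
If $z>a$, write $z=sa+(1-s)y$. By \eqref{key}, \eqref{defect} and $V\ge h$,
\begin{align*}
\frac zyV(y)-V(z)&=s\Big(\frac ayV(y)-V(a)\Big)+d(a,y,s)\\
&\le(f(a)-1)V(a)+H(1-\beta V(a))\le H\Big(1-\frac{\beta h(a)}2\Big).
\end{align*}
The supremum of the left side over $z$, $y$ and the prior is $H$. Both bounds are constants smaller than $H$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of the corollaries]
In Corollary \ref{cp} we have $\Psi(\beta)=\beta(c_0-\lambda\int h\,dF)$. When $F$ is known, the time elapsed and the number of gains determine the posterior.

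For Corollary \ref{cons}, note that $\Theta$ is almost surely a function of the whole path, by the law of large numbers. Hence $\int g\,d\pi_t\to g(\Theta)$ almost surely for each bounded measurable $g$. For $l$ in the countable family of Lemma \ref{dp},
$$\int J_\vartheta(x;l)\,\pi_t(d\vartheta)\le V(x,\pi_t)\le\int V(x,\delta_\vartheta)\,\pi_t(d\vartheta).$$
So, almost surely, $V(x,\pi_t)\to V(x,\delta_\Theta)$ for all rational $x\ge0$. By monotonicity and continuity the convergence is uniform on $[0,\alpha/q]$. The limit is strictly concave, and $b^*$ maximizes $V(x,\delta_\Theta)-x$ (Yin, Wen and Zhao (2014), Theorem 4.1 and its proof). The maximizers therefore converge.

For Corollary \ref{sing}, write $V_\alpha$ and $\G_\alpha$ to show the ceiling. Since $\mu>0$ almost surely, $\pi(\G_\alpha)\uparrow1$ as $\alpha\to\infty$. No strategy earns more than $x+\mu/q$ in a model with mean $\mu>0$. Hence $V_\alpha(x,\pi)$ differs from the concave function $\pi(\G_\alpha)V_\alpha(x,\pi(\cdot\,|\,\G_\alpha))$ by at most $\int_{\G_\alpha^c}(x+\mu/q)d\pi$. It follows that $W=\lim_\alpha V_\alpha(\cdot,\pi)$ is finite and concave, and clearly $W\le V_\infty$.

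Conversely, let $L$ be an unrestricted strategy from $x$, with $L_{0-}=0$ and held constant after its ruin time $\tau$. The processes $L^\alpha_t=\inf_{s\le t}(L_{s-}+\alpha(t-s))$ have rate at most $\alpha$ and increase to $L_{t-}$. Started from $x+\varepsilon$, they all survive for ever if $\tau=\infty$, and until a common time later than $\tau$ otherwise. Fatou's lemma gives $V_\infty(x,\pi)\le W(x+\varepsilon)$. Since $W$ is continuous on $(0,\infty)$, we get $V_\infty=W$.
\end{proof}

A known model outside $\G$ has an optimal threshold, namely zero. The next theorem shows that the mere possibility of such a model can destroy the threshold form.

\begin{theorem}\label{sharp}
Let $\vartheta_0$ be any compound Poisson dual model with $\Psi(q/\alpha)>0$. There are a compound Poisson dual model $\vartheta_1\in\G$ and a prior $\pi$ on $\{\vartheta_0,\vartheta_1\}$ with the following properties. The function $V(\cdot,\pi)$ is not concave, and there is no progressively measurable level $(b_t)$ whose threshold strategy is optimal for every initial surplus.
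\end{theorem}

\begin{proof}
{\it Step 1. The prior.} Let $\vartheta_0$ have expense rate $c_0$ and finite L\'evy measure $\Pi_0$. For this model $k_0=\Phi_1/\beta<1$. The function $V_0(x)=(1-e^{-\Phi_1x})/\beta$ satisfies $V_0'<1$ and $(\mathcal A-q)V_0+\alpha(1-V_0')=0$, where $\mathcal A$ is the generator. By It\^o's formula and \eqref{bounds}, it is the value when $\vartheta_0$ is known. The equation for $\Phi_1$ gives
$$a_0:=\int V_0\,d\Pi_0=c_0-(c_0+\alpha)(1-k_0).$$
Choose $\lambda$ so that $\Pi_*=\Pi_0+\lambda\delta_1$ satisfies $\int h\,d\Pi_*>c_0$, and let $\Lambda$ be the mass of $\Pi_*$. Choose $s_n\in(0,n^{-2})$ that is not an atom of $\Pi_0$. The model $\vartheta^n$ with expense rate $c_0$ and L\'evy measure $\Pi^n=\Pi_*+n\delta_{s_n}$ belongs to $\G$. Let $V^n$ be its value when it is known.

The Laplace exponent of $\vartheta^n$ at $s\ge0$ is at least $(c_0-1/n)s-\Lambda$. So \eqref{bounds} gives $V^n(x)\le Cx$ uniformly for large $n$, and $nV^n(s_n)\to0$. Along a subsequence, $\int V^nd\Pi^n$ and $\int V^nd\Pi_*$ have a common limit $c_0k_1$. Since $V^n\ge h$, we have $k_1>1$. Choose $p\in(0,1)$ with
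\begin{equation}\label{p}
(1-p)(1-k_0)<p(k_1-1)<\frac{c_0+\alpha}{c_0}(1-p)(1-k_0),
\end{equation}
and let $\pi^n$ give weight $p$ to $\vartheta^n$ and $1-p$ to $\vartheta_0$.

The company may pay nothing until time $n^{-1/2}$. It may then act optimally for $\vartheta^n$ if it has seen a gain of size $s_n$, and for $\vartheta_0$ otherwise. It errs with probability at most $e^{-\sqrt n}$. Also, waiting for the first gain from $\Pi_*$ shows that $V^n(x)\ge\int V^nd\Pi_*\int_0^{x/c_0}e^{-(q+\Lambda)t}dt$. Hence, along the subsequence,
$$\liminf_nV(x,\pi^n)\ge(1-p)V_0(x)+pc_0k_1\int_0^{x/c_0}e^{-(q+\Lambda)t}dt .$$
The right side has slope $(1-p)k_0+pk_1>1$ at zero. Using both inequalities in \eqref{p}, we can fix $x_1>0$ and $n$ such that, with $\vartheta_1=\vartheta^n$ and $\pi=\pi^n$,
\begin{equation}\label{two}
V(x_1,\pi)>x_1,\qquad a:=(1-p)a_0+p\int V^nd\Pi^n<c_0 .
\end{equation}
For priors on these two models, $V$ is Lipschitz in $x$ with a common constant. To see this, let the poorer of two companies copy the richer one until its own ruin, and apply Lemma \ref{dp} and \eqref{bounds}.

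{\it Step 2. Small surpluses.} Before the first gain a strategy is a deterministic function $l$. Let $u_t=x-c_0t-L_t$, and let $T$ be the time at which $u$ reaches zero. By Lemma \ref{dp}, $V(x,\pi)$ is the supremum of
$$I(l)=\int_0^T\big(k(t)l_t+g(t,u_t)\big)dt,$$
and every optimal strategy maximizes $I$. Here $k(t)$ is $e^{-qt}$ times the probability of no gain by time $t$. The term $g(t,u)\,dt$ is the expected discounted continuation value from a first gain in $dt$, when the surplus just before it is $u$.

The function $g$ is Lipschitz in $u$, uniformly in $t$. Revealing the model at the first gain can only help, so $g(t,u)\le a+Cu$. Integration by parts gives
$$I(l)=x-\int_0^TR(t,u_t)\,dt,\qquad R(t,u)=c_0k(t)-k'(t)u-g(t,u).$$
By \eqref{two}, $R\ge R_0>0$ for small $t$ and $u$. Since $x/(c_0+\alpha)\le T\le x/c_0$, we get $V(x,\pi)<x$ for small $x>0$. Together with $V(x_1,\pi)>x_1$, this rules out concavity.

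Put $j=\int_0^T(\alpha-l_t)dt$. Compared with paying at rate $\alpha$, the strategy $l$ raises $u_t$ by at most $j$ and raises $T$ by $j/(c_0+\alpha)$. Hence
$$I(\alpha)-I(l)\ge\frac{j\,(R_0-Cx)}{c_0+\alpha}.$$
So there is $x_0>0$ such that, from any $x\le x_0$, every optimal strategy pays at rate $\alpha$ until the first gain or ruin.

{\it Step 3. No threshold works.} Suppose that one level $(b_t)$ gives an optimal strategy for every $x$. By Step 2, before the first gain we have $b_t\le x_0-(c_0+\alpha)t$ for almost every $t<x_0/(c_0+\alpha)$. Thus from every $x>0$, and for small $\delta$, an optimal strategy pays at rate $\alpha$ until $\rho$, the minimum of $\delta$ and the time of the first gain.

Compare it with a company that starts from $x-\alpha\delta$ and pays nothing until $\rho$. At time $\rho$ the two surpluses differ by at most $\alpha\delta$, and they are equal except on an event of probability $O(\delta)$. Lemma \ref{dp} gives
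$$V(x,\pi)\le\alpha\delta+V(x-\alpha\delta,\pi)+O(\delta^2).$$
So the Lipschitz function $V(\cdot,\pi)$ has derivative at most one almost everywhere. This gives $V(x_1,\pi)\le x_1$, contrary to \eqref{two}.
\end{proof}

\begin{remark}
If the prior in Theorem \ref{main} gives positive weight to $\{\Psi(q/\alpha)<0\}$, then $b(\pi)>0$. Indeed, by \eqref{bounds} the slope of $V(\cdot,\pi)$ at zero is at least $\int\Phi_1\,d\pi/\beta>1$. For a point prior, $b(\pi)$ is the level that Yin, Wen and Zhao (2014) express through scale functions. For a general prior we have no closed formula for it.
\end{remark}

\begin{remark}
Theorems \ref{main} and \ref{sharp} show that, among compound Poisson dual models, those in $\G$ form a maximal class on which a threshold rule is optimal for every prior. We do not claim that the condition is necessary for models with a Gaussian part.
\end{remark}

\end{document}
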